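\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The best multiplicative term in Bakry-Emery calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a smooth complete non-compact weighted manifold, we determine for which $\rho$ some weight $W\not\equiv0$ satisfies the condition $\Gamma_2^W\geq\rho\Gamma^W$ of Roberto and Zegarlinski, and how fast $W$ may grow. The answers are given in terms of the Green function and need no curvature assumption. For the Laplace-Beltrami operator, if the Ricci curvature and the volume of unit balls are bounded below (the latter by a positive constant), the supremum of these $\rho$ is half the bottom of the spectrum.
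\end{abstract}

\maketitle

This note asks how much curvature can be gained by adding a term of order zero to the \emph{carr\'e du champ}. Roberto and Zegarlinski \cite{RZ} extended the calculus of Bakry and Emery \cite{BE} to the form $|\nabla f|^2+W^2f^2$, for a given function $W$. Here the diffusion is given and $W$ is the unknown. Although the curvature condition is local, the outcome is global. For instance, a suitable $W$ makes the hyperbolic plane positively curved, with best constant $1/8$, while no $W$ does so for its quotient by a parabolic translation.

We work on a complete, connected, non-compact Riemannian manifold $M$ without boundary, with $L=\Delta-\nabla U\cdot\nabla$ for a smooth function $U$. The measure $\mu=e^{-U}d\mathrm{vol}$ may be infinite; in \cite{RZ}, $M=\R^n$ and $\mu$ is a probability measure. Let $(Q_t)_{t\geq0}$ be the minimal heat semi-group of $L$, and $\lambda_0\geq0$ the bottom of the spectrum of $-L$ in $\mathbb{L}_2(\mu)$. We write $\Ric$ for the sum of the Ricci tensor and $\Hess U$, seen as a symmetric endomorphism, and $\kappa(x)$ for its least eigenvalue at $x$. The notation $a\asymp b$ means that $C^{-1}b\leq a\leq Cb$ for some constant $C$.

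A \emph{weight} is a function $W\geq0$, not identically zero, such that $V:=W^2$ is smooth. As in \cite{RZ}, put
$$
\Gamma^W(f,g):=\nabla f\cdot\nabla g+Vfg,\qquad
\Gamma_2^W(f):=\tfrac12L\Gamma^W(f)-\Gamma^W(f,Lf),
$$
where $\Gamma^W(f):=\Gamma^W(f,f)$. We call $W$ \emph{$\rho$-admissible} if $\Gamma_2^W(f)\geq\rho\Gamma^W(f)$ for all smooth $f$, and \emph{admissible} if this holds for some $\rho\in\R$. The best constant is
$$
\rho_*:=\sup\{\rho\in\R:\text{ there is a $\rho$-admissible weight}\},\qquad \sup\emptyset:=-\infty .
$$
Bochner's formula gives
\begin{equation}\label{eq:bochner}
\begin{split}
\Gamma_2^W(f)-\rho\Gamma^W(f)={}&|\Hess f|^2+(\Ric-\rho+V)\nabla f\cdot\nabla f\\
&+2f\,\nabla V\cdot\nabla f+\left(\tfrac12LV-\rho V\right)f^2 .
\end{split}
\end{equation}
At a given point, $f$, $\nabla f$ and $\Hess f$ can be prescribed independently. Hence a $\rho$-admissible weight satisfies $V\geq\rho-\kappa$. Conversely, $W$ is $\rho$-admissible as soon as, for some function $k$ on $M$,
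\begin{equation}\label{eq:suff}
\rho-\kappa\leq k<V\qquad\text{and}\qquad \tfrac12LV-\rho V\geq\frac{|\nabla V|^2}{V-k}.
\end{equation}

The sufficient condition of \cite{RZ} is that $\kappa\geq\rho$ and $LW/W-3|\nabla W|^2/W^2\geq\rho$. For positive $W$ the second inequality reads $(L+2\rho)W^{-2}\leq0$. Because of the first one, this condition never improves on the classical constant $\inf\kappa$. Qiu \cite{Qiu} used the second inequality, for the term $W^2f^2$ alone, to derive Hardy inequalities. Optimising a curvature bound over an auxiliary function is also the idea behind the Chen-Wang formula for the spectral gap \cite{CW,BJ}; there the auxiliary function multiplies the gradient.

Our answers involve the Green operator. Fix $\varphi=\eta^2$ with $\eta\in C_c^\infty(M)$, $\eta\not\equiv0$, denote its support by $K$, and set
$$
G_\rho u:=\int_0^\infty e^{2\rho t}Q_tu\,dt\quad(u\geq0),\qquad h_\rho:=G_\rho\varphi .
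$$
We use the following standard facts (see \cite{Gri,Pin}). For smooth $u\geq0$, the function $G_\rho u$ is either identically $+\infty$, or a smooth solution of $(L+2\rho)G_\rho u=-u$, obtained as the increasing limit of Dirichlet solutions along an exhaustion of $M$. The function $h_\rho$ is positive. It belongs to $\mathbb{L}_2(\mu)$ if $2\rho<\lambda_0$, is bounded if $\rho<0$, and is infinite if $2\rho>\lambda_0$. The diffusion is recurrent exactly when $h_0\equiv\infty$, and this is the case if $\mu$ is finite. Finally, a continuous compactly supported $c\geq0$ is bounded by a multiple of $Q_1\varphi$, so that
\begin{equation}\label{eq:compact}
G_\rho c\leq Ch_\rho .
\end{equation}
In particular the choice of $\varphi$ affects $h_\rho$ only by a bounded factor.

\medskip

We begin with the obstruction.

\begin{theorem}\label{th:upper}
Let $W$ be a $\rho$-admissible weight. Then one of the following holds.

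$(a)$ The function $h_\rho$ is finite and, for some constant $C$,
$$
W^2+|\nabla\log h_\rho|^2\leq\frac{C}{h_\rho}\qquad\text{on }M.
$$

$(b)$ The diffusion is recurrent, $\rho=0$, and $W$ is constant.

\noindent In particular $\rho_*\leq\lambda_0/2$.
\end{theorem}

\begin{remark}
By \eqref{eq:bochner}, a constant weight is $0$-admissible if and only if $W^2\geq-\kappa$. So, when $h_\rho\equiv\infty$, a $\rho$-admissible weight exists if and only if $\rho=0$ and $\kappa$ is bounded below.

For a probability measure, it is observed in \cite{RZ} that a $\rho$-admissible weight requires $\rho\leq0$ or $\int W^2d\mu=\infty$. The theorem shows that $\rho\leq0$ in all cases, and that $\rho<0$ unless $W$ is constant.
\end{remark}

The proof relies on the commutation inequality of \cite[Theorem 1]{RZ}, which is obtained there by differentiating $Q_s\Gamma^W(Q_{t-s}f)$. That step needs some control at infinity; compare the domain hypothesis (3.2) of \cite{Qiu}. The growth of $W$ is what we want to bound, and $\kappa$ may be unbounded, so we first show that completeness is enough. We localise with a killing potential, in the spirit of the local gradient estimates of \cite{TW}, and control the error by an energy identity of Agmon type.

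\begin{proposition}\label{prop:comm}
If $W$ is $\rho$-admissible, then for $f\in C_c^\infty(M)$ and $t\geq0$,
$$
\Gamma^W(Q_tf)\leq e^{-2\rho t}Q_t\Gamma^W(f).
$$
\end{proposition}

\begin{proof}
Fix $o\in M$, $T>0$ and $\eps\in(0,1)$. By completeness there is $\chi\in C_c^\infty(M)$ with $0\leq\chi\leq1$ and $|\nabla\chi|\leq\eps$, equal to $1$ on $B(o,1/\eps)$ and on the support of $f$. On $\Omega:=\{\chi>0\}$ put $q:=4\eps^2\chi^{-2}$. Exhaust $\Omega$ by smooth open sets $\Omega_j\Subset\Omega$ containing the support of $f$. Let $u^j$ solve
$$
\partial_tu=Lu-qu,\qquad u_0=f,
$$
in $\Omega_j$ with Dirichlet conditions. The $u^j$ converge to a smooth solution $u$ in $\Omega$. Set $F:=\Gamma^W(u)$.

We claim that $F\to0$ at $\partial\Omega$, uniformly for $t\leq T$. With $A:=\|L\chi\|_\infty^2/(2\eps^2)$,
$$
(L-q)\chi^2\leq2\chi L\chi-2\eps^2\leq A\chi^2,
$$
so $|u|\leq\|f\|_\infty e^{At}\chi^2$ by the maximum principle in $\Omega_j$. Let $x$ be close to $\partial\Omega$ and $r:=\chi(x)/2$. On $B(x,r)$ we have $r\leq\chi\leq3r$, $q\leq4r^{-2}$ and $f=0$, so $u$ extends by zero to a solution for negative times. The interior parabolic gradient estimate at scale $r$ gives $|\nabla u_t(x)|\leq Cr^{-1}r^2$. The constant does not depend on $x$ or $t\leq T$, as $\overline\Omega$ is compact. Since $V$ is bounded on $\Omega$, the claim follows.

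Next, by admissibility,
$$
(\partial_t-L)F=-2\Gamma_2^W(u)-2qF-2u\nabla u\cdot\nabla q
\leq-2\rho F+\frac{u^2|\nabla q|^2}{2q}\leq-2\rho F+E,
$$
where $E:=8\eps^4\chi^{-4}u^2$ in $\Omega$ and $E:=0$ elsewhere. Apply the maximum principle in $\Omega_j$, bound the Dirichlet semi-group by $Q_t$, and let $j\to\infty$. By the claim, for $t\leq T$,
\begin{equation}\label{eq:duhamel}
F_t\leq e^{-2\rho t}Q_t\Gamma^W(f)+\int_0^te^{-2\rho(t-s)}Q_{t-s}E_s\,ds\qquad\text{in }\Omega .
\end{equation}
To estimate $E$, integrate by parts in $\Omega_j$:
\begin{align*}
\frac12\frac{d}{dt}\int\frac{(u^j)^2}{\chi^2}d\mu
&=-\int\Big|\nabla\frac{u^j}{\chi}\Big|^2d\mu+\int\left(|\nabla\chi|^2-4\eps^2\right)\frac{(u^j)^2}{\chi^4}d\mu\\
&\leq-3\eps^2\int\frac{(u^j)^2}{\chi^4}d\mu .
\end{align*}
Fatou's lemma gives $\int_0^T\!\int E_s\,d\mu\,ds\leq\frac43\eps^2\int f^2d\mu$. As $Q_t$ contracts $\mathbb{L}_1(\mu)$, the last term of \eqref{eq:duhamel} tends to $0$ in $\mathbb{L}_1(\mu)$ when $\eps\to0$.

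Finally, the heat kernel of $L-q$ in $\Omega$ lies between $e^{-4\eps^2t}$ times the Dirichlet heat kernel of $B(o,1/\eps)$ and the kernel of $Q_t$. Hence $u_t\to Q_tf$ pointwise as $\eps\to0$, and in $C^1_{\rm loc}$ by interior estimates. The desired inequality follows almost everywhere, and everywhere by continuity.
\end{proof}

The second tool is a rewriting of \eqref{eq:bochner} through Doob's transform. Let $h>0$ be a smooth solution of $(L+2\rho)h=-\varphi$; the computation is also valid with $0$ in place of $\varphi$. Set
$$
w:=\nabla\log h,\qquad \cL:=L+2w\cdot\nabla,\qquad S:=h(\Ric-\rho),
$$
$$
H:=\frac{|\Hess h|^2}{h},\qquad P:=\frac{|\nabla h|^2}{h},\qquad y:=hV,\qquad \Phi:=P+y=\frac{\Gamma^W(h)}{h}.
$$
The operator $\cL$ is symmetric with respect to $h^2\mu$, and
\begin{equation}\label{eq:doob}
(L+2\rho)(hu)=h\cL u-\varphi u .
\end{equation}
Applying this to $u=P$ and using Bochner's formula for $|\nabla h|^2$, we get
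\begin{equation}\label{eq:LP}
\cL P=2H+2Sw\cdot w+r_\varphi,\qquad r_\varphi:=\varphi|w|^2-2w\cdot\nabla\varphi .
\end{equation}
By homogeneity and continuity, it is enough to test \eqref{eq:bochner} at each point with $f=1$, $\Hess f=0$ and $\nabla f=w+z$, where $z$ is any tangent vector. We have
$$
h\nabla V=\nabla y-yw,\qquad h(LV-2\rho V)=Ly-2w\cdot\nabla y+2y|w|^2+\frac{y\varphi}{h}.
$$
So $2h$ times the right hand side of \eqref{eq:bochner} equals
$$
\cL y+\frac{y\varphi}{h}+2Sw\cdot w+4\beta\cdot z+2(S+y)z\cdot z,\qquad\text{where }\beta:=Sw+\nabla y .
$$
In view of \eqref{eq:LP}, the weight $W$ is $\rho$-admissible if and only if
\begin{equation}\label{eq:star}
\cL\Phi+\frac{y\varphi}{h}\geq r_\varphi+2H-4\beta\cdot z-2(S+y)z\cdot z\qquad\text{for all }z\in TM .
\end{equation}
Note that $\varphi$ and $r_\varphi$ vanish outside $K$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
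Since $\varphi=\eta^2$, we have $\Gamma^W(\varphi)\leq C_0\varphi$ for some $C_0$. By Proposition \ref{prop:comm},
\begin{equation}\label{eq:key}
\Gamma^W(Q_t\varphi)\leq C_0e^{-2\rho t}Q_t\varphi,\qquad\text{and so}\qquad V\,Q_t\varphi\leq C_0e^{-2\rho t}.
\end{equation}
Let $\sigma<\rho$. The second inequality, at a point where $V>0$, shows that $h_\sigma$ is finite. It follows that $2\rho\leq\lambda_0$, and hence that $h_\sigma\in\mathbb{L}_2(\mu)$. The first one, with the inequalities of Minkowski and Cauchy-Schwarz, gives
$$
\Gamma^W(h_\sigma)\leq C_0\left(\int_0^\infty e^{(\sigma-\rho)t}\left(e^{2\sigma t}Q_t\varphi\right)^{1/2}dt\right)^2\leq\frac{C_0}{2(\rho-\sigma)}\,h_\sigma .
$$

We now remove the factor $1/(\rho-\sigma)$. Use the notation above with $(\sigma,h_\sigma)$ in place of $(\rho,h)$. The function $\Phi$ is bounded. Since $W$ is $\sigma$-admissible, \eqref{eq:star} with $z=0$ gives $\cL\Phi\geq0$ outside $K$. Let $m>\max_K\Phi$ and $v:=(\Phi-m)_+$. For $\chi\in C_c^\infty(M)$, integrating $\chi^2v\,\cL\Phi\geq0$ against $h_\sigma^2\mu$ leads to
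$$
\int\chi^2|\nabla v|^2h_\sigma^2\,d\mu\leq4\|v\|_\infty^2\|\nabla\chi\|_\infty^2\int h_\sigma^2\,d\mu .
$$
Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$, we find that $v$ is constant, hence zero. Thus
\begin{equation}\label{eq:max}
\sup_M\frac{\Gamma^W(h)}{h}=\max_K\frac{\Gamma^W(h)}{h}
\end{equation}
for $h=h_\sigma$, and by homogeneity for $h=h_\sigma/h_\sigma(o)$, where $o\in M$ is fixed.

Let $\sigma\uparrow\rho$, so that $h_\sigma\uparrow h_\rho$. By the local Harnack and Schauder estimates, a subsequence of $h_\sigma/h_\sigma(o)$ converges in $C^2_{\rm loc}$ to some $h\geq0$ with $h(o)=1$ and $(L+2\rho)h=-\varphi/h_\rho(o)$. This limit is positive by the strong maximum principle, so it satisfies \eqref{eq:max}. If $h_\rho$ is finite, then $h=h_\rho/h_\rho(o)$ and we obtain $(a)$.

Otherwise $(L+2\rho)h=0$, and \eqref{eq:star} gives $\cL\Phi\geq2H\geq0$ on the whole of $M$. By \eqref{eq:max}, $\Phi$ attains its maximum. It is therefore constant, and $\Hess h=0$. Being positive and affine along every complete geodesic, $h$ is constant. Hence $\rho=0$, $V=\Phi$ is constant, and $h_0\equiv\infty$. This is $(b)$.
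\end{proof}

Admissibility is a nonlinear differential inequality for $V$, of Riccati type. Our main result reduces its solvability to three bounds in which $W$ does not appear. It also shows that the growth allowed by Theorem \ref{th:upper} is always reached.

\begin{theorem}\label{th:main}
Let $\rho\in\R$ be such that $h:=h_\rho$ is finite. Put $R:=\Ric-\rho$ and, using the functional calculus of symmetric matrices,
$$
\cE:=|\Hess h|^2+\frac{hR^2}{1+h|R|}\nabla h\cdot\nabla h .
$$
The three properties below are equivalent.

$(i)$ There is a $\rho$-admissible weight.

$(ii)$ There is a $\rho$-admissible weight with $W^2\asymp1/h$.

$(iii)$ For some constant $C$,
$$
\rho-\kappa\leq\frac Ch,\qquad|\nabla h|^2\leq Ch,\qquad G_\rho\cE\leq Ch .
$$
\end{theorem}

\begin{remark}
By Theorem \ref{th:upper}, a weight as in $(ii)$ dominates every $\rho$-admissible weight, up to a constant factor.

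Conditions that bound an iterated potential by the potential itself are familiar for scalar Riccati and semilinear equations, see \cite{HMV,GV}. The additional difficulty here is the term $Sw\cdot w$, which has no sign. It is absorbed into $\cL P$ by \eqref{eq:LP}. This is why the curvature enters $\cE$ only quadratically where $h|R|$ is small.
\end{remark}

\begin{proof}
Let $\cK$ be the set of continuous $D\geq0$ such that $G_\rho(hD)/h$ is bounded. It is a convex cone, it contains the continuous non-negative minorants of its elements, and by \eqref{eq:compact} it contains every continuous $D\geq0$ with compact support. We shall use the following principle:
\begin{equation}\label{eq:principle}
\begin{gathered}
\text{if $u$ is smooth and bounded, $D\geq0$ is continuous, $D'\in\cK$,}\\
\text{and $\cL u\geq D-D'$ outside $K$, then $D\in\cK$.}
\end{gathered}
\end{equation}
Indeed, by \eqref{eq:doob}, the function $v:=h(\sup u-u)\geq0$ satisfies $-(L+2\rho)v\geq h(D-D'-c)$ on $M$, for some continuous $c\geq0$ with compact support. The maximum principle along an exhaustion gives $G_\rho(hD)\leq v+G_\rho(hD'+hc)\leq Ch$.

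Under $(i)$, Theorem \ref{th:upper} provides $m$ such that $\Phi\leq m$, and moreover $S\geq-y$. So, under either $(i)$ or $(iii)$, we can fix $m>0$ with $P\leq m$ and $S\geq-m$, and under $(i)$ also $y\leq m$. Put
$$
\Lambda:=m+1,\qquad N:=(S+\Lambda)^{-1},\qquad\|\xi\|^2:=N\xi\cdot\xi\leq|\xi|^2 .
$$
Since $s+\Lambda\asymp1+|s|$ for $s\geq-m$, we have $\cE\asymp h(H+\|Sw\|^2)$. The last condition in $(iii)$ therefore means that
\begin{equation}\label{eq:goal}
H+\|Sw\|^2\in\cK .
\end{equation}
Set $Z:=P|w|$ and $\zeta:=2(\Hess h)w$. Then $\nabla P=\zeta-Pw$ and $|\zeta|^2\leq4mH$. From \eqref{eq:LP},
\begin{equation}\label{eq:LP2}
\tfrac12\cL(P^2)=|\zeta-Pw|^2+2PH+2P\,Sw\cdot w\qquad\text{outside }K .
\end{equation}

Assume $(i)$. The first two bounds in $(iii)$ have just been obtained, and we must prove \eqref{eq:goal}. Take $z=-N\beta$ in \eqref{eq:star}. As $y\leq\Lambda$, we get, outside $K$,
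$$
\cL\Phi\geq2H+2\|\beta\|^2,\qquad\text{and hence}\qquad\cL(\Phi^2)\geq2|\nabla\Phi|^2 .
$$
By \eqref{eq:principle}, the functions $H$, $\|\beta\|^2$ and $|\nabla\Phi|^2$ belong to $\cK$. So does $\|\xi\|^2$, where
$$
\xi:=(S+P)w=\beta-\nabla\Phi+\zeta .
$$
From $w=N\xi+(\Lambda-P)Nw$ we deduce that $\xi\cdot w\leq\|\xi\|^2+\Lambda\|\xi\|\,|w|$. Inserting $Sw=\xi-Pw$ in \eqref{eq:LP2}, we obtain, outside $K$,
\begin{align*}
\tfrac12\cL(P^2)&\leq-Z^2+2Z\left(|\zeta|+\Lambda\|\xi\|\right)+|\zeta|^2+2mH+2m\|\xi\|^2\\
&\leq-\tfrac12Z^2+C\left(H+\|\xi\|^2\right).
\end{align*}
Now \eqref{eq:principle} with $u=-P^2$ gives $Z^2\in\cK$. Since $\|Sw\|\leq\|\xi\|+Z$, this proves \eqref{eq:goal}, and $(iii)$ holds.

Assume next $(iii)$. From $w=NSw+\Lambda Nw$ we get $Sw\cdot w\geq-\Lambda\|Sw\|\,|w|$. This time \eqref{eq:LP2} yields, outside $K$,
$$
\tfrac12\cL(P^2)\geq Z^2-2Z\left(|\zeta|+\Lambda\|Sw\|\right)\geq\tfrac12Z^2-C\left(H+\|Sw\|^2\right).
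$$
By \eqref{eq:principle} with $u=P^2$ we have $Z^2\in\cK$, and thus $|\nabla P|^2\in\cK$. Choose $c\in C_c^\infty(M)$ with $c\geq|r_\varphi|$, and put
$$
D:=H+\|Sw\|^2+|\nabla P|^2+c,\qquad g:=\frac{G_\rho(hD)}{h}.
$$
Both functions are smooth, and $0\leq g\leq b$ for some $b>0$. By \eqref{eq:doob}, $\cL g=-D+g\varphi/h$. We define the weight by
$$
\Phi:=2m+1+144b+\frac3b(2b-g)^2,\qquad y:=\Phi-P,\qquad V:=\frac yh .
$$
Then $y$ is bounded and $y\geq\Lambda+144b$, so $V\asymp1/h$. It remains to check \eqref{eq:star}. On one side,
$$
\cL\Phi+\frac{y\varphi}h=\frac6b(2b-g)D+\frac6b|\nabla g|^2+\Big(y-\frac6b(2b-g)g\Big)\frac\varphi h\geq6D+\frac6b|\nabla g|^2 .
$$
On the other side, $\beta=Sw-\nabla P+\nabla\Phi$ with $|\nabla\Phi|\leq12|\nabla g|$, and the positive matrix $(S+y)^{-1}$ is bounded above both by $N$ and by $1/(144b)$. So the maximum over $z$ of the right hand side of \eqref{eq:star} is
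\begin{align*}
r_\varphi+2H+2(S+y)^{-1}\beta\cdot\beta
&\leq c+2H+6\|Sw\|^2+6|\nabla P|^2+\frac{6|\nabla\Phi|^2}{144b}\\
&\leq6D+\frac6b|\nabla g|^2 .
\end{align*}
This proves $(ii)$, which trivially implies $(i)$.
\end{proof}

The first bound in $(iii)$ says that the negative part of the curvature is at most of order $1/h_\rho$. A slightly stronger bound is sufficient by itself, with no information on the derivatives of $h_\rho$, at the cost of an arbitrarily small loss when $\rho>0$.

\begin{theorem}\label{th:dini}
Let $h_\rho$ be finite. Suppose that $\rho-\kappa\leq k(h_\rho)$ for a non-increasing function $k\colon(0,\infty)\to[0,\infty)$ such that
$$
\int_0^1k(s)\,ds<\infty\qquad\text{and}\qquad\sup_{s\geq1}\,sk(s)<\infty .
$$
Then there is a $\sigma$-admissible weight for every $\sigma<\rho$, and also for $\sigma=\rho$ if $\rho\leq0$.
\end{theorem}

\noindent If $h_\rho$ is bounded, the second condition on $k$ can be ignored, by setting $k=0$ beyond $\sup h_\rho$.

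\begin{example}
Let $M=\R^n$, let $\mu$ be finite, and let $\rho<0$. Outside a ball, bounded sub- and supersolutions of $L+2\rho$ obey the comparison principle, by the integration by parts that led to \eqref{eq:max}.

Suppose first that $\nabla U(x)-x$ is bounded. Then $L|x|^a=-a|x|^a+O(|x|^{a-1})$ at infinity. For $A$ large, $|x|^{2\rho}\pm A|x|^{2\rho-1}$ are thus a positive subsolution and a positive supersolution near infinity, and $h_\rho\asymp(1+|x|)^{2\rho}$. By Theorem \ref{th:upper}, every $\rho$-admissible weight satisfies
$$
\rho-\kappa\leq W^2\leq C(1+|x|)^{2|\rho|}.
$$
For the Gaussian potential and $\rho=-1$, the linear growth of the weight $\sqrt{1+|x|^2}$ considered in \cite{RZ} therefore cannot be exceeded. Let $\kappa_-:=\max(-\kappa,0)$. If $\kappa_-=O(|x|^\nu)$ with $0<\nu<2|\rho|$, Theorem \ref{th:dini} applies with $k(s)=Cs^{-\nu/(2|\rho|)}$. Together with the last display, this gives
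$$
\rho_*=-\frac12\limsup_{|x|\to\infty}\frac{\log(1+\kappa_-(x))}{\log|x|}.
$$
For instance, if $n=1$ and $U'(x)=x+\sin(x^j)$ with an integer $j\geq2$, the classical $\Gamma_2$-condition fails for every constant, while $\rho_*=-(j-1)/2$.

Suppose now that $U=(1+|x|^2)^{p/2}/p$ with $p>2$. It is noted in \cite{RZ} that their criterion then fails for the weights $(1+|x|^2)^{q/2}/q$, $q\geq1$. For $0<\delta<p-2$, the function $1+|x|^{-\delta}$ is a subsolution near infinity. So $\inf h_\rho>0$ for all $\rho<0$, and in fact no unbounded weight is admissible.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:dini}]
Averaging $k(\theta s)$ against a smooth probability density supported in $\theta\in(1/2,1)$ gives a smooth function between $k(s)$ and $k(s/2)$. So we may assume that $k$ is smooth. Since $sk(s)\leq\int_0^sk$, the number $B:=\sup_{s>0}sk(s)$ is finite. For $A>4B$, define $\psi$ by
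$$
\psi(0)=0,\qquad\frac1{\psi'(s)}=A+4\int_0^sk .
$$
Then $\psi''=-4k\psi'^2$ and $\psi'\leq1/A$, whence $k\psi\leq B/A\leq1/2$. Moreover $(s\psi')'=\psi'(1-4sk\psi')$, so that
\begin{equation}\label{eq:psi}
\left(1-4B/A\right)\psi(s)\leq s\psi'(s)\leq\psi(s).
\end{equation}
Put $h:=h_\rho$ and $V:=1/\psi(h)$. With $k$, $\psi$ and $\psi'$ evaluated at $h$, we have $\sigma-\kappa\leq k<V$ and
\begin{align*}
2\psi^2\left(\tfrac12LV-\sigma V-\frac{|\nabla V|^2}{V-k}\right)
&=-L(\psi(h))-2\sigma\psi-\frac{2k\psi'^2}{1-k\psi}|\nabla h|^2\\
&\geq-\psi'Lh-2\sigma\psi\;\geq\;2\left(\rho h\psi'-\sigma\psi\right).
\end{align*}
By \eqref{eq:psi}, this is non-negative if $\sigma\leq\rho\leq0$, and also if $\rho>0$ and $\sigma\leq(1-4B/A)\rho$. We conclude by \eqref{eq:suff}, taking $A$ large.
\end{proof}

When the curvature is bounded below, the best constant can now be read off.

\begin{corollary}\label{cor:best}
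Assume that $\kappa$ is bounded below.

$(i)$ We have
$$
\rho_*=\sup\left\{\rho<\lambda_0/2:\ (\rho-\kappa)_+h_\rho\text{ is bounded}\right\}\in[0,\lambda_0/2].
$$

$(ii)$ If $Q_1$ is bounded from $\mathbb{L}_2(\mu)$ to $\mathbb{L}_\infty(\mu)$, then
$$
\rho_*=\frac{\lambda_0}{2}.
$$
This applies when $U=0$ and $\inf_x\mathrm{vol}\,B(x,1)>0$.

$(iii)$ If $U=0$ and $M$ is the universal cover of a closed manifold $M_0$, then $\rho_*>0$ if and only if $\pi_1(M_0)$ is not amenable.

$(iv)$ Some admissible weight tends to infinity at infinity if and only if $(Q_t)$ is Feller, that is, preserves the continuous functions vanishing at infinity.
\end{corollary}

\begin{proof}
If $\rho<\rho_*$, there is a $\rho$-admissible weight and $\rho<\lambda_0/2$. So $(\rho-\kappa)_+h_\rho$ is bounded by Theorem \ref{th:upper}. Conversely, if $\rho<\lambda_0/2$ and this function is bounded, Theorem \ref{th:dini} applies with $k(s)=C\min(1,1/s)$ and gives $\rho\leq\rho_*$. This covers all $\rho<0$, and $(i)$ follows.

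In $(ii)$ we have $\|Q_t\varphi\|_\infty\leq Ce^{-\lambda_0t}$, so $h_\rho$ is bounded for every $\rho<\lambda_0/2$. For the last assertion of $(ii)$, recall that if $U=0$ and $\kappa$ is bounded below, the heat kernel satisfies $p_2(x,x)\leq C/\mathrm{vol}\,B(x,1)$ \cite{LY}. Item $(iii)$ follows from $(ii)$ and Brooks' theorem \cite{Br}, which states that $\lambda_0=0$ if and only if $\pi_1(M_0)$ is amenable.

If $(Q_t)$ is Feller, then $h_{-1}$ vanishes at infinity by dominated convergence. Theorems \ref{th:dini} and \ref{th:main} then give a $(-1)$-admissible weight with $W^2\asymp1/h_{-1}$. Conversely, if an admissible weight tends to infinity, then $Q_t\varphi$ vanishes at infinity by \eqref{eq:key}. Since $\eta$ is arbitrary, the Feller property follows by positivity and density.
\end{proof}

\begin{example}
On the hyperbolic space $\mathbb{H}^n$, $n\geq2$, with $U=0$, we have $\kappa=-(n-1)$ and $\lambda_0=a^2$, where $a:=(n-1)/2$. Hence
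$$
\rho_*=\frac{(n-1)^2}{8}.
$$
This value is attained. Let $d$ be the distance to a point, and put $\rho:=a^2/2$, $c:=\rho-\kappa$, $Y:=6c\cosh^ad$ and $V:=4c+Y$. Using $\Delta\cosh d=n\cosh d$ and $Y\geq6c$, we find, with $\tau:=\tanh^2d$,
\begin{align*}
\tfrac12LV-\rho V&=\frac{a^2+a}{2}(1-\tau)Y+a^2\tau Y-2ca^2\\
&\geq a^2\tau(Y-2c)\geq\frac{a^2\tau Y^2}{Y+3c}=\frac{|\nabla V|^2}{V-c},
\end{align*}
which is \eqref{eq:suff}.

The volume assumption in $(ii)$ cannot be removed. Consider the quotient of the hyperbolic half-plane by $z\mapsto z+1$. The positive eigenfunction $(\mathrm{Im}\,z)^{1/2}$ shows that $\lambda_0\geq1/4$. Let $0<\rho<1/8$. For large $s$, the mean $g(s)$ of $h_\rho$ over $\{\mathrm{Im}\,z=s\}$ solves $s^2g''+2\rho g=0$. It is a non-zero combination of two positive powers of $s$, so $h_\rho$ is unbounded. By $(i)$, $\rho_*=0$.
\end{example}

\bigskip

We end with the optimality of the integral test in Theorem \ref{th:dini}, among functions $k$ that are at least $s^{-1/2}$ near $0$. The case $k(s)=1/s$ shows that the first bound in Theorem \ref{th:main}$(iii)$ is not sufficient alone, and that the formula in Corollary \ref{cor:best}$(i)$ can fail if $\kappa$ is unbounded below.

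\begin{proposition}
Let $k\colon(0,\infty)\to(0,\infty)$ be non-increasing, with $k(s)\geq s^{-1/2}$ for small $s$ and $\int_0^1k=\infty$. There are a smooth $U$ on $\R$, with $\mu$ infinite and $h_0$ finite, and a constant $C$ such that
$$
\rho-\kappa\leq Ck(h_\rho)\qquad\text{for all }\rho\leq0,
$$
and yet no weight is admissible.
\end{proposition}

\begin{proof}
We take $U=-x^4+\theta$ with $|\theta|\leq1$. Let $s_-(x):=\int_{-\infty}^xe^U$ and $s_+(x):=\int_x^\infty e^U$. The kernel of $G_0$ with respect to $\mu$ is $s_-(x\wedge x')s_+(x\vee x')/\int e^U$. So, for $\rho\leq0$,
$$
h_\rho(x)\leq h_0(x)\leq\tau(x):=C_1\int_{|x|}^\infty e^{-t^4}dt,
$$
where $C_1$ does not depend on $\theta$.

For large $j$, define $x_j>0$ by $\tau(x_j)=2^{-j}$, and let $I_j:=[x_j,x_{j+1}]$ have length $\ell_j$. Since $-\tau'/\tau\sim4x^3$ at $+\infty$, we have $x_j\asymp j^{1/4}$, $\ell_j\asymp j^{-3/4}$, and $e^{-x^4}\asymp2^{-j}/\ell_j$ on $I_j$. Put $\omega_j:=k(2^{-j})^{1/2}\geq2^{j/4}$, so that $\omega_j\ell_j\to\infty$. Fix $\chi\in C_c^\infty(0,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[1/3,2/3]$. Define
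$$
\theta(x):=\chi\Big(\frac{x-x_j}{\ell_j}\Big)\sin(\omega_jx)\qquad\text{on }I_j,
$$
and $\theta:=0$ elsewhere. On $I_j$ we have $|\theta''|\leq C\omega_j^2\leq Ck(\tau)$, and $12x^2\leq Ck(\tau)$ on $\R$. As $\kappa=U''$, the announced bound follows. Moreover $\int_{I_j}\theta'^2e^{-x^4}dx\asymp2^{-j}k(2^{-j})$, and the sum of these terms diverges because $\int_0^1k=\infty$. Therefore
\begin{equation}\label{eq:div}
\int_0^\infty U'^2e^Udx=\infty .
\end{equation}

Suppose that a $\rho$-admissible weight exists. We may assume $\rho<0$, and we write $h:=h_\rho$. By Theorem \ref{th:main}, $G_\rho(h''^2)\leq Ch$. The kernel of $G_\rho$ has the form $g_-(x\wedge x')g_+(x\vee x')$ with $g_\pm>0$ and $g_-$ increasing, and $h$ is a multiple of $g_+$ to the right of $K$. For $x>0$,
$$
G_\rho(h''^2)(x)\geq g_+(x)g_-(0)\int_0^xh''^2d\mu,
$$
so $\int_0^\infty h''^2d\mu<\infty$. Now $h\in\mathbb{L}_2(\mu)$, and $U'h'=h''+2\rho h$ outside $K$. With $J:=-e^{-U}h'$, this gives
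\begin{equation}\label{eq:conv}
\int_0^\infty U'^2J^2e^Udx<\infty .
\end{equation}
To the right of $K$ we have $J'=2\rho he^{-U}<0$, and $J>0$ there because $h$ is positive and tends to $0$. Hence $h(x)=\int_x^\infty Je^U\leq J(x)s_+(x)$, and for large $x$,
$$
\frac{J'}{J}\geq2\rho\,s_+e^{-U}\geq-\frac{C}{x^3}.
$$
So $J$ has a positive limit at $+\infty$, and \eqref{eq:conv} contradicts \eqref{eq:div}.
\end{proof}

\end{document}
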